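# Non-Stationary Reinforcement Learning with Arbitrary Rewards: The Price of Drifting Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning (RL) along a single trajectory of a Markov decision process (MDP) whose rewards change arbitrarily and whose unknown transitions drift within a variation budget $B_p$. There are no resets and no mixing assumption, only an aperiodic form of bounded diameter. The benchmark is the best policy made of $K$ stationary pieces. For $1\le K,B_p\le T$, we determine the minimax regret up to factors polynomial in the size of the MDP and $\log T$. It is $(K+\sqrt{B_pT})^{1/3}T^{2/3}$ under bandit feedback and $(K+\sqrt{B_pT})^{1/2}T^{1/2}$ when all rewards are revealed. The bandit rate is attained by a parameter-free, polynomial-time algorithm.

In both feedback models, a drift of $B_p$ costs as much as $\sqrt{B_pT}$ switches of the benchmark. Against a single fixed policy the rates are $B_p^{1/6}T^{5/6}$ and $B_p^{1/4}T^{3/4}$, so even a constant amount of drift changes the exponent of $T$.

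## 1. Introduction

A decision-maker (DM) controls an MDP for $T$ steps. Cheung, Simchi-Levi and Zhu (2019) singled out four difficulties that she may face together:

- **Endogeneity:** her actions move the state.
- **Exogeneity:** rewards and transitions change for reasons beyond her control.
- **Uncertainty:** she knows neither in advance.
- **Partial feedback:** she sees only the outcome of the action she takes.

They limited the changes in rewards and transitions by budgets $B_r$ and $B_p$, and obtained dynamic regret of order $(B_r+B_p)^{1/4}T^{3/4}$. They also argued that endogeneity and exogeneity interact in a way that has no counterpart in bandits. Wei and Luo (2021) later attained the bandit rate $(B_r+B_p)^{1/3}T^{2/3}$, so under that criterion the interaction does not affect the exponent.

We show that the interaction does have a price, and we determine it. To isolate it, we drop the reward budget and compete with a fixed policy, or with one that switches a limited number of times. In a bandit, exogeneity is then free: the regret against a fixed arm is $\sqrt T$ whether or not the rewards change.

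### 1.1. Motivating Example

**Example 1 (Inventory with Volatile Prices).** A seller's stock evolves according to a demand distribution that drifts slowly. Her purchase and selling prices may jump every day. The transitions have a small budget, but $B_r$ is of order $T$, so the bounds above are vacuous. She would still like to earn as much as the best fixed ordering rule.

### 1.2. Different Scenarios with Arbitrary Rewards

| Dynamics | Bandit feedback | All rewards revealed |
|---|---|---|
| One state | $T^{1/2}$ | $T^{1/2}$ |
| Fixed, known, communicating, with a waiting state | $T^{2/3}$ (Dekel et al. 2014, Dai et al. 2022) | $T^{1/2}$ (Chandrasekaran and Tewari 2021) |
| **Unknown and drifting (this paper)** | $B_p^{1/6}T^{5/6}$ | $B_p^{1/4}T^{3/4}$ |

*Table 1. Minimax regret against the best stationary policy.*

To our knowledge, no sublinear bound was known for the last row without mixing or resets.

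### 1.3. Summary of Main Contributions

- We prove that the marginals of any slowly changing finite Markov chain are close to a sum of polynomially many periodic signals, whose amplitudes travel a total distance of order $\sqrt{B_pT}$ (Proposition 2). The chain need not mix.
- We use this to attain regret $(K+\sqrt{B_pT})^{1/3}T^{2/3}$ under bandit feedback, in polynomial time and without prior knowledge (Theorems 1 and 2).
- We prove matching lower bounds on MDPs of diameter one (Theorem 3). In the original model with $B_r=B_p$, they show that competing with one fixed policy is as hard as competing with the dynamic oracle.
- When all rewards are revealed, we attain the optimal rate $(K+\sqrt{B_pT})^{1/2}T^{1/2}$ (Theorem 4).

### 1.4. Paper Organization

Section 2 gives the model and Section 3 reviews earlier work. Sections 4 and 5 present the bandit algorithm, Section 6 the lower bounds, and Section 7 the algorithm for revealed rewards. The upper bounds are proved in the appendix.

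## 2. Problem Formulation

### 2.1. Notation

For a matrix, kernel or stationary policy, $\|\cdot\|$ is the largest $\ell_1$ norm of a row. TV denotes total variation distance and KL relative entropy. We write $O^*(g)$ for a quantity bounded by $C(SAD\log 2T)^C g$, where $C$ is an absolute constant and $S,A,D$ are defined below.

### 2.2. Learning Protocol

**Model primitives.** There are $S\ge2$ states and $A$ actions. At time $t$, the DM sees $s_t$, plays $a_t$, earns $R_t(s_t,a_t)$, and moves to $s_{t+1}\sim p_t(\cdot|s_t,a_t)$. The tables $R_t\in[0,1]^{S\times A}$ have means $r_t$ and are independent of each other and of all other randomness. Their laws and the kernels $p_t$ are unknown and fixed in advance.

**Exogeneity.** The sequence $r_t$ is unrestricted. The kernels satisfy
$$\sum_{t<T}\|p_{t+1}-p_t\|\le B_p,\qquad 1\le B_p\le T.$$

**Feedback.** Under *bandit feedback* the DM observes $R_t(s_t,a_t)$. Under *full reward feedback* she observes the whole table $R_t$ after acting. In both cases she learns about $p_t$ only through $s_{t+1}$.

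**Regret.** Let $\Pi_K$ consist of the sequences $\pi=(\pi_t)$ of randomized stationary policies that change at most $K-1$ times, where $1\le K\le T$. Let $x_t^\pi$ be the law of the state-action pair at time $t$ when $\pi$ is run from $s_1$ in the drifting MDP. Define
$$\mathrm{Reg}_K=\sup_{\pi\in\Pi_K}\sum_{t=1}^T\langle r_t,x_t^\pi\rangle-\mathbb E\sum_{t=1}^T r_t(s_t,a_t).$$

**Assumption 1 (Timed Reachability).** There is an integer $D\ge1$ with the following property. For all $t,s,s'$, in the stationary MDP with kernel $p_t$, some possibly time-dependent policy started at $s$ is at $s'$ after exactly $D$ steps with probability at least $1/D$.

**Remark 1.** The assumption remains true when $D$ is increased. It holds with $D=\lceil1/\zeta\rceil$ if every one-step move can be made with probability at least $\zeta$, as in the inventory model of Cheung et al. (2019).

It also holds with $D=8D_0$ if every $p_t$ has diameter at most an integer $D_0$ and has a state at which the DM can wait, as in Chandrasekaran and Tewari (2021). Indeed, she reaches that state within $2D_0$ steps with probability at least $1/2$. From there, some travel time $j\le2D_0$ to $s'$ has probability at least $1/(4D_0)$. She waits until $j$ steps remain and then leaves.

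With arbitrary rewards, some aperiodicity condition is necessary.

**Proposition 1.** *If $10$ divides $T$, every algorithm has $\mathrm{Reg}_1\ge T/100$ on some two-state instance with a fixed, known kernel of diameter one.*

The proof is in Appendix A.

## 3. Related Works

### 3.1. RL with Variation Budgets

Ortner et al. (2019), Cheung et al. (2019) and Wei and Luo (2021) bound dynamic regret in communicating MDPs. All of them restrict the variation of the rewards.

### 3.2. MDPs with Arbitrary Rewards

Even-Dar et al. (2009) treat a fixed, known kernel under which all policies mix. Chandrasekaran and Tewari (2021) and Dai et al. (2022) remove mixing, but keep the kernel fixed and known. Their rate-optimal algorithms for general stochastic kernels take exponential time. Our method for joining a simulated trajectory adapts the policy-switching routine of Chandrasekaran and Tewari.

### 3.3. MDPs with Arbitrary Rewards and Changing Transitions

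The bounds of Yu and Mannor (2009) can be linear in $T$. Abbasi-Yadkori et al. (2013) obtain $\sqrt T$ regret when all policies mix and each kernel is revealed after use.

In episodic MDPs, unrestricted hidden kernels force exponential dependence on the episode length (Tian et al. 2021). Jin et al. (2023) pay for the cumulative distance from one fixed kernel, which can be linear in $T$ when $B_p=1$. Schlisselberg et al. (2026) allow adversarial transitions at some steps of each episode. These episodic results use resets.

## 4. The Amplitude Tracking Algorithm

### 4.1. Design Challenge: A Fixed Policy Is a Moving Target

Without mixing, $x_t^\pi$ need not be close to any stationary distribution. It can oscillate, and a tiny change in the kernel can slowly move all of its mass elsewhere. We first give a low-dimensional description of this motion.

Let $\Omega$ be the set of roots of unity of order at most $2S+1$. Let $\mathcal C$ be the ball of vectors $c=(c_\omega)_{\omega\in\Omega}$ with $c_\omega\in\mathbb C^{S\times A}$ and $\|c\|_2^2\le|\Omega|$, regarded as a real Euclidean ball. Put
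$$X_t(c)=\operatorname{Re}\sum_{\omega\in\Omega}\omega^tc_\omega,\qquad\text{so that}\qquad \|X_t(c)\|_1\le\sqrt{|\Omega|SA}\,\|c\|_2. \tag{1}$$

**Proposition 2 (Slow Amplitudes).** *For every $\pi\in\Pi_K$ there are $u_1,\dots,u_{T+1}\in\mathcal C$ such that the errors*
$$e_t=\|u_{t+1}-u_t\|_2+\|x_t^\pi-X_t(u_t)\|_1$$
*satisfy $\sum_{t\le T}e_t=O^*(K+\sqrt{B_pT})$.*

The proof is in Appendix B and does not use Assumption 1.

### 4.2. Design Overview

The Amplitude Tracking (AT) algorithm takes $D$ and an integer $\tau$ as inputs. It restarts in *epochs* of $\tau^4$ steps. Each epoch begins by estimating a kernel $\hat p$ from $n=\tau^3$ samples of every state-action pair.

The rest of the epoch is split into *batches* of $\tau$ steps. In each batch, the DM follows a plan close to $X_t(c)$, measures one reward at a random time, and updates $c$ by gradient ascent. If $\tau\le2D$, she simply acts arbitrarily.

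### 4.3. Policy Construction

#### 4.3.1. Exploration.

Following Kearns and Singh (2002), call a pair *known* once it has been played $n$ times in the epoch. Its row of $\hat p$ is the empirical law of those first $n$ outcomes.

Exploration proceeds in rounds of $D+1$ steps until all pairs are known. In each round, the DM uses the known rows to maximize the probability of playing an unknown pair.

Afterwards, for every state $g$, she computes a $D$-step policy $\sigma_g$ that maximizes the probability under $\hat p$ of ending at $g$, from every initial state.

#### 4.3.2. Shadowing.

The DM keeps a virtual state $z_t$. At each step she may redraw it, and she then selects a virtual action $b_t$. Both choices use time-dependent Markov rules applied to the virtual state. She also keeps a target $g$, drawn uniformly at the start and at every time divisible by $D$.

- If $s_t=z_t$, she plays $b_t$ and sets the next virtual state to $s_{t+1}$.
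- Otherwise she plays step $t\bmod D$ of $\sigma_g$, counting from zero, and draws the next virtual state from $\hat p(\cdot|z_t,b_t)$.

A *plan* on an interval is a sequence $y=(y_t)$ of state-action distributions with
$$\sum_a y_{t+1}(s',a)=\sum_{s,a}y_t(s,a)\hat p(s'|s,a).$$
To *follow* $y$ from time $t$, the DM draws $z_t$ from the state marginal of $y_t$. She then shadows using the conditional action laws of $y$, with no further redraws.

#### 4.3.3. Learning the Amplitudes.

Let $I_i$ be the $i$th batch. Define the convex function
$$d_i(c)=\min_{y\text{ a plan on }I_i}\ \sum_{t\in I_i}\|X_t(c)-y_t\|_1.$$
Start with $c_1=0$. In each complete batch, do the following.

1. Compute a plan $y$ attaining $d_i(c_i)$.
2. Draw a time $U$ uniformly from the last $\tau-D$ steps of $I_i$, and draw a uniform pair $(g,a)$.
3. Follow $y$ before time $U-D$. Run $\sigma_g$ for the next $D$ steps, and play $a$ at time $U$. Then follow $y$ afresh.
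4. Let $\hat\zeta$ be the probability under $\hat p$ that $\sigma_g$ leads from $s_{U-D}$ to $g$. Set
$$\hat r_U(g,a)=\frac{(\tau-D)SA\,\mathbf 1\{s_U=g\}R_U(g,a)}{\max\{\hat\zeta,1/(2D)\}},$$
and set all other reward estimates in the batch to zero.
5. Let $\nabla_i$ be a supergradient at $c_i$ of
$$\hat F_i(c)=\sum_{t\in I_i}\langle\hat r_t,X_t(c)\rangle-d_i(c).$$
Project $c_i+\tau^{-2}\nabla_i$ onto $\mathcal C$ to obtain $c_{i+1}$.

The update is that of Zinkevich (2003), with a distance penalty in the manner of Cutkosky and Orabona (2018). One linear program and its dual supply $y$ and $\nabla_i$. The running time is therefore polynomial in $S,A,T$.

### 4.4. Performance Analysis

**Proposition 3.** *Fix $\pi\in\Pi_K$ and an epoch $E$ in which the kernels have variation $v$. Given any earlier history, the expected regret of AT against $\pi$ during $E$ is at most*
$$O^*\Big(\tau^3+\tau^5v+\tau^2\sum_{t\in E}e_t\Big).$$

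**Theorem 1.** *For $1\le\tau\le T^{1/4}$, AT satisfies*
$$\mathrm{Reg}_K\le O^*\big(T/\tau+\tau^2K+\tau^5B_p\big).$$

Both statements are proved in Appendix D.

## 5. A Parameter-Free Algorithm

We tune AT with the Bandit-over-RL scheme of Cheung et al. (2019). Split time into blocks of length $H=\lceil T^{2/3}\rceil$. The arms are the pairs $(\tau,D')$ of powers of two with $\tau^4\le H$ and $D'\le2T$.

At the start of each block, EXP3 selects an arm and AT restarts with those inputs. EXP3 then receives the block's total reward divided by $H$.

**Theorem 2.** *This polynomial-time algorithm uses only $S,A,T$ and bandit feedback. For all $K$ simultaneously, it satisfies*
$$\mathrm{Reg}_K\le O^*\big(K^{1/3}T^{2/3}+B_p^{1/6}T^{5/6}\big).$$

The proof is in Appendix E.

## 6. The Price of Drift: Lower Bounds

A change of order $1/W$ in the kernel can redirect a policy within about $W$ steps. A budget $B_p$ pays for about $\sqrt{B_pT}$ such redirections. We use them to steer one fixed policy to the better of two arms, again and again.

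To hide the steering from the DM, we use the idea of Maurer's (1992) randomized cipher. A secret key selects entries of a random table whose parity is the message, and an observer can read too few entries to learn it.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $T$ and all $K,B_p,B_r\in[1,T]$. For every algorithm, each bound below holds on some instance with $S=2\lceil\log_2T\rceil+2$, $A=S+128$ and $D=1$.*

*(a) Under bandit feedback,*
$$\mathrm{Reg}_K\ge c\,(K+\sqrt{B_pT})^{1/3}T^{2/3}/(\log T)^{4/3}.$$

*(b) Under full reward feedback,*
$$\mathrm{Reg}_K\ge c\,(K+\sqrt{B_pT})^{1/2}T^{1/2}/\sqrt{\log T}.$$

*(c) Under full reward feedback, with the additional restriction $\sum_t\|r_{t+1}-r_t\|_\infty\le B_r$,*
$$\mathrm{Reg}_1\ge c\min\{B_p^{1/4}T^{3/4},\,B_r^{1/3}T^{2/3}\}/\sqrt{\log T}.$$

We use the two-arm case of Theorem 2 of Dekel et al. (2014). For $W\ge6$, it provides a uniform bit $\chi$ and random losses $\ell_1,\dots,\ell_W\in[0,1]^2$ for which arm $\chi$ is best in every round. Every bandit player, with arms $Y_t$ and with the first round counted as a switch, satisfies
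$$\mathbb E\Big[\sum_{t}\big(\ell_t(Y_t)-\ell_t(\chi)\big)+\#\text{switches}\Big]\ge\frac{W^{2/3}}{100\log_2W}. \tag{2}$$

*Proof.* Let
$$k=\lceil\log_2T\rceil,\qquad W=\big\lceil16k\sqrt{T/B_p}\,\big\rceil,\qquad \epsilon=16k/W.$$
For part (c), first replace $W$ by $\max\{W,\lceil(T/B_r)^{2/3}\rceil\}$ and define $\epsilon$ from that value. For large $T$ we have $3W\le T$.

**Transitions.** The states are $(i,x)$ with $0\le i\le k$ and $x\in\{0,1\}$. There are $S$ *jump* actions, each leading surely to one specified state. Hence $D=1$. The other 128 actions are *dials*.

There are $N=\lfloor T/(3W)\rfloor$ phases, each with three stages of $W$ steps. Phase $j$ has a table $Z_j(i,a)$ of independent uniform bits, indexed by layers $i<k$ and dials $a$. A dial leaves the state unchanged unless an independent coin of bias $\epsilon$ lands heads. On heads, it acts as follows.

- In the *reset stage*, it moves the state to $(0,0)$.
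- In the *lock stage*, dial $a$ moves $(i,x)$ to $(i+1,x\oplus Z_j(i,a))$ if $i<k$. It does nothing if $i=k$.
- In the *play stage*, it does nothing.

Leftover steps use the last kernel. Each change of stage costs at most $2\epsilon$ in variation. The total is at most $6\epsilon N\le32kT/W^2\le B_p$.

**Rewards.** Draw one uniform key $\theta\in[128]^k$, and set
$$\chi_j=\bigoplus_{i<k}Z_j(i,\theta_i).$$
*Playing arm $x$* means using a dial at $(k,x)$ during a play stage.

For (a), draw the losses in (2) conditionally on $\chi=\chi_j$, independently across phases. Playing arm $x$ pays $1-\ell_t(x)/2$. Everything else pays zero.

For (b) and (c), let $\Delta=1/(5\sqrt W)$. Arm $x$ pays an independent Bernoulli reward of mean $1/2+\Delta\mathbf 1\{x=\chi_j\}$, shared by all dials. Everything else pays $1/2$. The reward variation is at most $2N\Delta\le T/W^{3/2}$, which is at most $B_r$ in part (c).

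**The benchmark.** Consider the stationary policy that uses dial $\theta_i$ in layer $i<k$, and any dial in layer $k$. The number of heads in a stage is binomial with mean $16k$. By Chernoff bounds, it is below $k$ with probability at most $T^{-2}$, and above $32k$ with probability at most $T^{-2}$.

Thus the policy plays arm $\chi_j$ throughout play stage $j$, except with probability $2T^{-2}$. Up to $O(1)$, it suffices to bound the DM's expected shortfall from always playing the correct arm.

**The DM cannot read the bit.** Consider an ideal experiment in which the $\chi_j$ are independent uniform bits, also independent of the tables and the key.

In the real experiment, the $\chi_j$ are independent uniform bits given $\theta$. Given $\theta$ and $\chi_j$, the table $Z_j$ is uniform subject to one parity constraint on its $k$ key entries. Reveal entries only when the DM's transitions use them. Each newly revealed entry is uniform unless it is the last unrevealed key entry. We can therefore couple the experiments, with the same bits and rewards, so that they agree unless the DM reveals all $k$ key entries in some phase.

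In the ideal experiment, her run is independent of $\theta$. Suppose she reveals $m_i$ entries of layer $i$ in a given phase. Except with probability $T^{-2}$, we have $\sum_i m_i\le32k$. In that case the probability that she covers the key is
$$\prod_{i<k}\frac{m_i}{128}\le4^{-k}\le T^{-2}$$
by the arithmetic-geometric mean inequality. The coupling fails with probability at most $2N/T^2$. Passing to the ideal experiment therefore changes the expected shortfall by $O(1)$. There, every play stage is independent of its past.

**The loss per stage.** For (a), turn the DM into a two-armed player who repeats the previous arm whenever the DM plays no arm. Each such idle step pays the DM at least $1/2$ less than the player's arm would pay. Changing arms requires a jump, so the number of switches is at most two plus the number of idle steps. By (2), the expected shortfall per stage is at least
$$\frac{W^{2/3}}{200\log_2W}-1. \tag{3}$$

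For (b) and (c), the laws of a stage's reward tables under the two values of $\chi_j$ have KL divergence at most $10W\Delta^2=0.4$. By Pinsker's inequality their TV distance is below $1/2$. At each step, the DM thus plays the correct arm with probability at most $3/4$. The expected shortfall per stage is at least
$$W\Delta/4=\sqrt W/20. \tag{4}$$

Multiplying (3) and (4) by $N\ge T/(6W)$ proves (c) and the $B_p$ terms of (a) and (b).

**The switching terms.** Now use only play stages, with independent uniform bits and a constant kernel. Give them length $W=\max\{W_0,\lceil T/K\rceil\}$, where $W_0$ is a large absolute constant. A policy in $\Pi_K$ jumps to the correct arm in each stage and loses at most one step per stage. Bounds (3) and (4) give regret of order $K^{1/3}T^{2/3}/\log T$ and $\sqrt{KT}$, respectively. Taking the harder of the two constructions completes the proof. ∎

**Remark 2 (Fixed versus Dynamic Benchmarks).** With $B_r=B_p=B$, part (c) gives $\tilde\Omega(B^{1/3}T^{2/3})$ against one stationary policy. Wei and Luo (2021) attain this rate against the dynamic oracle. In bandits, the fixed benchmark costs only $\sqrt T$.

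**Remark 3 (Size of the Instances).** The instances have $\Theta(\log T)$ states and actions. Any bound with a smaller exponent of $T$ must therefore be exponential in the size of the MDP. We do not determine the exponents when $S$ and $A$ are fixed and such dependence is allowed.

## 7. An Optimal Algorithm for Full Reward Feedback

At the faster rate of Theorem 3(b), the DM cannot afford to resynchronize with a plan in every batch. Between redraws, however, the law of her state depends on the unknown kernels. We handle this by weighting hypotheses about the kernels according to the regret she would have under them.

Use epochs of length $\tau^3$, and explore as before with $n=\tau^2$. Put $\eta=1/\tau$ and $L=3SD^2$. Let $\Theta$ be the set of pairs $(q,\psi)$ of a kernel and a stationary policy whose entries are positive multiples of $1/(SAT)$.

For the rest of the epoch, define a *reference process* with three components.

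- A parameter $(q_t,\psi_t)$ starts uniformly in $\Theta$. At each step it is resampled uniformly with probability $1/T$.
- A rival $(s_t^*,a_t^*)$ starts at a uniform state and evolves under $\psi_t$ and $q_t$.
- A copy of the shadowing procedure starts with both of its states equal to the DM's state. It runs with $q_t$ in place of $p_t$.

Let $z_t^-$ be the virtual state before the redraw at time $t$, and let $J_t=\mathbf 1\{z_t\ne z_t^-\}$. Define
$$\phi_t=R_t(s_t^*,a_t^*)-R_t(z_t,b_t)+L\big(J_t-\|q_t-\hat p\|\big).$$
Let $\mathbb Q$ be the law of the reference process. Let $\mathbb Q_t$ be $\mathbb Q$ reweighted by $\exp(\eta\sum_{i<t}\phi_i)$ and normalized.

The shadowing rules are defined recursively. At time $t$:

1. Redraw the virtual state using a maximal coupling from the $\mathbb Q_t$-law of $z_t^-$ to the $\mathbb Q_t$-law of $s_t^*$.
2. At virtual state $s$, select virtual action $a$ with probability $\mathbb Q_t(a_t^*=a\mid s_t^*=s)$.

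These rules depend only on the outcome of exploration and on past reward tables. The DM uses them in the real MDP.

**Theorem 4.** *With $\tau=\lfloor\min\{(T/K)^{1/2},(T/B_p)^{1/4}\}\rfloor$, this algorithm satisfies*
$$\mathrm{Reg}_K\le O^*\big(\sqrt{KT}+B_p^{1/4}T^{3/4}\big).$$

The proof is in Appendix F. This algorithm needs $K,B_p,D$ as inputs, and its direct implementation takes exponential time.

## 8. Conclusion

On a single trajectory, drifting transitions let a fixed policy behave like one that switches $\sqrt{B_pT}$ times, and they can hide those switches from the learner. Our algorithms show that this is the whole cost, up to polynomial factors that we have not optimized. The result confirms the view of Cheung et al. (2019) that endogeneity and exogeneity together are harder than either alone. It remains open whether Theorem 4 can be attained efficiently and without prior knowledge.

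# Appendix

## A. Proof of Proposition 1

Take states $\{0,1\}$. The action *swap* always changes the state. The action *slip* changes it except with probability $1/T$. The phase $(s_t+t)\bmod2$ changes only when a slip leaves the state unchanged.

Rewards are zero before the last $T/10$ steps. In those steps, the first instance pays one for being in the initial phase, and the second pays one for being in the other phase.

Let $u$ be the probability that the DM is in the other phase when rewards begin. It is the same in both instances. Her phase changes afterwards with probability at most $0.1$.

In the first instance, her regret against always swapping is at least $(u-0.1)T/10$. Always slipping is in the other phase at each rewarded step with probability at least $(1-e^{-1.8})/2>0.4$. Her regret in the second instance is therefore at least $(0.3-u)T/10$. The two bounds sum to $T/50$. ∎

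## B. Proof of Proposition 2

### B.1. A Resolvent Bound

The first lemma applies the invariant-polygon idea of Dmitriev and Dynkin (1946) to approximate eigenvectors.

**Lemma 1.** *For every $S\times S$ stochastic matrix $P$ and every $|z|>1$,*
$$\|(zI-P)^{-1}\|\le\frac{6(2S+2)^{3/2}}{\operatorname{dist}(z,\Omega)}.$$

*Proof.* Write $z=\rho e^{i\theta}$ and $N=2S+2$. Take $w\in\mathbb C^S$ with $\|w\|_\infty=1$, and let $\varepsilon=\|(zI-P)w\|_\infty$. It suffices to show $\operatorname{dist}(z,\Omega)\le6N^{3/2}\varepsilon$.

Let $Q=\operatorname{conv}\{0,w_1,\dots,w_S\}$, with support function $h(\varphi)=\max_{y\in Q}\operatorname{Re}(ye^{-i\varphi})$. Each $zw_s$ is within $\varepsilon$ of $(Pw)_s\in Q$. Hence
$$h(\varphi)+\varepsilon-\rho h(\varphi-\theta)\ge0.$$
The Fourier coefficients of a nonnegative function are bounded in modulus by its mean. Writing $\hat h(m)=\frac1{2\pi}\int_0^{2\pi}h(\varphi)e^{-im\varphi}d\varphi$, we get for $m\ne0$
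$$|\hat h(m)|\,|1-\rho e^{-im\theta}|\le\varepsilon-(\rho-1)\hat h(0). \tag{5}$$

The polygon has at most $S+1$ edges, where a segment counts as two. Let their lengths be $l_j$ and their outer normal angles $\varphi_j$. The function $h$ is piecewise sinusoidal, and $h'$ jumps by $l_j$ at $\varphi_j$. Thus $h+h''=\sum_jl_j\delta_{\varphi_j}$, and
$$\nu_m:=\sum_jl_je^{-im\varphi_j}=2\pi(1-m^2)\hat h(m).$$
The perimeter $\nu_0$ is at least $2$, so (5) gives $\rho-1\le\pi\varepsilon$.

The Fejér kernel $\sum_{|m|<N}(1-|m|/N)e^{im\varphi}$ is nonnegative and equals $N$ at zero. Therefore
$$\sum_{|m|<N}\Big(1-\frac{|m|}N\Big)|\nu_m|^2\ge N\sum_jl_j^2\ge2\nu_0^2.$$
The weights with $m\ne0$ sum to $N-1$. Hence some $1\le m\le2S+1$ has $|\nu_m|\ge2/\sqrt N$. For this $m$, we have $|\hat h(m)|\ge1/(\pi m^2\sqrt N)$, and (5) yields
$$|1-e^{-im\theta}|\le|1-\rho e^{-im\theta}|\le\pi m^2\sqrt N\,\varepsilon.$$
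So $e^{i\theta}$ is within $\frac{\pi^2}2m\sqrt N\varepsilon$ of an $m$th root of unity. Adding $\rho-1\le\pi\varepsilon$ proves the claim. ∎

### B.2. Filters That Vanish on $\Omega$

Put $d=(2S+1)^4$. Call $f(z)=\sum_{i=0}^df_iz^i$ *admissible* if it vanishes on $\Omega$ and $\sum_i|f_i|\le1+|\Omega|$. The next proof uses a contour argument familiar from the theory of Ritt operators (see Nagy and Zemánek 1999).

**Lemma 2.** *If $f$ is admissible, $P$ is stochastic and $0\le j\le T$, then $\|P^jf(P)\|=O^*(1/(j+1))$.*

*Proof.* Let $\mathcal R(z)=(zI-P)^{-1}$. Integrate over the circle $|z|=1+1/(T+d+1)$. Cauchy's formula and integration by parts give
$$P^jf(P)=\frac1{2\pi i(j+1)}\oint z^{j+1}\big(f\mathcal R^2-f'\mathcal R\big)\,dz.$$
On the enclosed disc, $|z|^{j+1}\le e$ and $|f'|=O^*(1)$. Consequently $|f(z)|=O^*(\operatorname{dist}(z,\Omega))$. By Lemma 1, the integrand has norm $O^*(1/\operatorname{dist}(z,\Omega))$. The integral of $1/\operatorname{dist}(z,\Omega)$ over the circle is $O(|\Omega|\log(T+d))$. ∎

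**Lemma 3.** *Let $P_1,\dots,P_N$ be stochastic matrices with total variation $V$, where $N\le T$. Set $P_t=P_N$ for $t>N$, and let the distributions $\mu_t$ satisfy $\mu_{t+1}=\mu_tP_t$. For admissible $f$,*
$$\sum_{t=1}^N\Big\|\sum_if_i\mu_{t+i}\Big\|_1=O^*(1+\sqrt{VN}).$$

*Proof.* Let $\delta_t=\|P_{t+1}-P_t\|$. For $i\le d$,
$$\|\mu_{t+i}-\mu_tP_t^i\|_1\le d\sum_{l=t}^{t+d-1}\delta_l.$$
Replacing $\sum_if_i\mu_{t+i}$ by $\mu_tf(P_t)$ therefore changes the total by $O^*(V)$.

Fix an integer $w\ge1$, and put $m=\min\{w,t-1\}$. Telescoping gives
$$\mu_t=\mu_{t-m}P_t^m+\sum_{j=1}^m\mu_{t-j}(P_{t-j}-P_t)P_t^{j-1}.$$
Multiply by $f(P_t)$ and apply Lemma 2:
$$\|\mu_tf(P_t)\|_1=O^*\Big(\frac1{m+1}+\sum_{j=1}^m\frac1j\sum_{l=t-j}^{t-1}\delta_l\Big).$$
For each $j$, the corresponding term sums over $t$ to at most $V$. The total is thus $O^*(1+N/w+wV)$. Choose $w=\lceil\sqrt{N/V}\rceil$, or $w=N$ if $V=0$, and use $V\le2N$. ∎

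### B.3. Finalizing the Proof

Define
$$\kappa(z)=\prod_{m=2}^{(2S+1)^2}\frac{1+z+\dots+z^{m-1}}m=\sum_i\kappa_iz^i.$$
Its coefficients are nonnegative and sum to one. Also $\kappa(\omega'/\omega)=0$ for distinct $\omega,\omega'\in\Omega$, because their ratio has order at most $(2S+1)^2$. The polynomials
$$f^\omega(z)=(z/\omega-1)\kappa(z/\omega),\qquad f^0(z)=1-\sum_{\omega\in\Omega}\kappa(z/\omega)$$
are therefore admissible.

Consider one stationary piece of $\pi$, with length $N$ and kernel variation $V$. Its state transition matrices have variation at most $V$. Let $\mu_t$ be its state marginals, extended beyond the piece as in Lemma 3. Put
$$m_\omega(t)=\sum_i\kappa_i\omega^{-t-i}\mu_{t+i}.$$
Then $\|m_\omega(t)\|_1\le1$, and
$$m_\omega(t+1)-m_\omega(t)=\omega^{-t}\sum_if_i^\omega\mu_{t+i},\qquad \mu_t-\sum_\omega\omega^tm_\omega(t)=\sum_if_i^0\mu_{t+i}.$$

Set $u_{t,\omega}(s,a)=m_\omega(t)(s)\,\pi_t(a|s)$, and $u_{T+1}=u_T$. Then $u_t\in\mathcal C$. By Lemma 3, the piece contributes $O^*(1+\sqrt{VN})$ to $\sum_te_t$. Each boundary between pieces adds at most the diameter of $\mathcal C$. Summing over the pieces and applying Cauchy–Schwarz proves the proposition. ∎

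## C. Exploration and Shadowing

Fix an epoch $E$ with kernel variation $v$, and let $\bar p$ be its first kernel. If exploration does not finish, complete each row of $\hat p$ with independent samples from $\bar p$, for the analysis only.

Let
$$\alpha=\max_{t\in E}\|\hat p-p_t\|,\qquad \mathcal G=\{\alpha\le1/(2D^2)\}.$$
Let $\xi$ be the largest TV distance between trajectory laws under $\hat p$ and under the true kernels. The maximum is over all policies, initial states, and intervals of at most $\tau$ steps in $E$.

**Lemma 4.** *We have*
$$\mathbb E\alpha+\Pr(\mathcal G^c)=O^*(v+n^{-1/2}),\qquad \mathbb E\xi=O^*\big(\tau v+\sqrt{\tau/n}\big).$$
*The number $T_{\rm ex}$ of exploration steps satisfies $\mathbb E[\mathbf 1_{\mathcal G}T_{\rm ex}]=O^*(n)$.*

*Proof.* Couple each observed transition maximally with a fresh sample from the same row of $\bar p$. The two differ with probability at most $v/2$. Let $p'$ be the empirical kernel of these auxiliary samples, which are i.i.d. within each row. Put
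$$\beta=\|\hat p-p'\|,\qquad \gamma=\max_{s,a}\chi^2\big(p'(\cdot|s,a)\,\|\,\bar p(\cdot|s,a)\big).$$
Bounding the maxima by sums gives $\mathbb E\beta\le SAv$ and $\mathbb E\gamma\le S^2A/n$. Moreover,
$$\alpha\le v+\beta+\sqrt\gamma,\qquad \xi\le\tau(v+\beta)/2+\sqrt{\tau\gamma/2}.$$
The last term compares $p'$ with $\bar p$, using $\mathrm{KL}\le\chi^2$, the chain rule and Pinsker's inequality. Taking expectations and applying Markov's inequality gives the first two claims.

Now consider a complete exploration round that starts with every known row accurate to $1/(2D^2)$ throughout $E$. Under $\bar p$, some policy plays an unknown pair with probability at least $1/D$. This probability depends only on known rows.

Passing between the empirical and true rows changes such a probability by at most $1/(4D)$. The selected policy therefore succeeds with real probability at least $1/(2D)$. At most $SAn$ rounds can succeed, so the expected number of these rounds is at most $2DSAn$. On $\mathcal G$, every complete round is of this kind. ∎

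The same comparison shows that, on $\mathcal G$, each $\sigma_g$ ends at $g$ with probability at least $3/(4D)$ under $\hat p$, and at least $1/(2D)$ under the true kernels.

**Lemma 5.** *Condition on a completed exploration for which $\mathcal G$ holds, and let $L=3SD^2$.*

*(i) During shadowing, each maximal run of steps with $s_t\ne z_t$ has expected length at most $L$, given the history at its start.*

*(ii) Following a plan $y$ on an interval $I$ with $|I|\le\tau$ earns at least $\sum_{t\in I}\langle r_t,y_t\rangle-|I|\xi-L$ in expectation.*

*Proof.* (i) A fresh target is drawn within $D$ steps. Until the states meet, the virtual state evolves independently of the targets and the real transitions. A fresh target equals the state that this independent evolution would reach $D$ steps later with probability $1/S$. The DM reaches her target with probability at least $1/(2D)$. Each attempt therefore ends the run with probability at least $1/(2SD)$. The expected length is at most $D+2SD^2\le L$.

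(ii) If the virtual process used $\hat p$ throughout, its marginals would be $y_t$. It switches to the true kernels at the meeting time, which is a stopping time. Conditioning at that time shows that each marginal changes by at most $\xi$ in TV. The real and virtual rewards differ only before the meeting, and (i) bounds that loss. ∎

## D. Proofs of Proposition 3 and Theorem 1

If $\tau\le2D$, the epoch's regret is at most $\tau^4=O^*(\tau^3)$. Assume $\tau>2D$.

By Lemma 4 with $n=\tau^3$, the event $\mathcal G^c$, the exploration steps and an incomplete last batch together cost $O^*(\tau^3+\tau^4v)$. Condition from now on on a completed exploration for which $\mathcal G$ holds. Let $F_i$ be $\hat F_i$ with $r_t$ in place of $\hat r_t$. Let $\bar u_i$ be the value of $u_t$ at the first step of batch $i$.

**The DM's reward.** The selected plan satisfies $\sum_{t\in I_i}\langle r_t,y_t\rangle\ge F_i(c_i)$. Apply Lemma 5(ii) before and after the $D+1$ measurement steps. Given the past, her expected reward in the batch is at least
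$$F_i(c_i)-\tau\xi-2L-D-1. \tag{6}$$

**The benchmark's reward.** By (1) and the definition of $e_t$,
$$\sum_{t\in I_i}\|x_t^\pi-X_t(\bar u_i)\|_1=O^*\Big(\tau\sum_{t\in I_i}e_t\Big).$$
Run $\pi$ under $\hat p$ from its true distribution at the start of the batch. This gives a plan within $2\xi$ of $x_t^\pi$ in $\ell_1$ at every step. Using it to bound $d_i(\bar u_i)$ yields
$$\sum_{t\in I_i}\langle r_t,x_t^\pi\rangle\le F_i(\bar u_i)+2\tau\xi+O^*\Big(\tau\sum_{t\in I_i}e_t\Big). \tag{7}$$

**The estimation bias.** Let $\zeta$ be the true counterpart of $\hat\zeta$. Since $\hat\zeta\ge3/(4D)$ and $|\zeta-\hat\zeta|\le\xi$, we have $|\zeta/\hat\zeta-1|\le2D\xi$. Hence each entry of $\hat r_t$ has conditional bias at most $2D\xi$, except in the first $D$ steps of the batch. For $c\in\{c_i,\bar u_i\}$, it follows that
$$\big|\mathbb E[\hat F_i(c)\mid\text{past}]-F_i(c)\big|=O^*(1+\tau\xi). \tag{8}$$

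**Gradient ascent.** By (1) and the definition of $\hat r$, we have $\|\nabla_i\|_2=O^*(\tau)$. Concavity and the projection step give
$$\hat F_i(\bar u_i)-\hat F_i(c_i)\le\frac{\tau^2}2\big(\|c_i-\bar u_i\|_2^2-\|c_{i+1}-\bar u_i\|_2^2\big)+\frac{\|\nabla_i\|_2^2}{2\tau^2}.$$
Replacing $\bar u_i$ by $\bar u_{i+1}$ changes a squared distance by at most $4\sqrt{|\Omega|}\,\|\bar u_{i+1}-\bar u_i\|_2$. There are at most $\tau^3$ batches, so
$$\sum_i\big(\hat F_i(\bar u_i)-\hat F_i(c_i)\big)\le O^*\Big(\tau^3+\tau^2\sum_{t\in E}e_t\Big). \tag{9}$$

Combining (6)–(9), the regret in the batches is at most
$$O^*\Big(\tau^3+\tau^4\xi+\tau^2\sum_{t\in E}e_t\Big).$$
Lemma 4 gives $\mathbb E\xi=O^*(\tau v+1/\tau)$, which proves Proposition 3.

For Theorem 1, sum over at most $2T/\tau^4$ epochs and apply Proposition 2. The result is
$$O^*\big(T/\tau+\tau^5B_p+\tau^2K+\tau^2\sqrt{B_pT}\big).$$
The last term is the geometric mean of the first two. ∎

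## E. Proof of Theorem 2

We may assume $D\le T$, since otherwise the bound is trivial. Define an arm's gain in a block as the reward it would collect from the actual starting state, divided by $H$. Draw the randomness for these gains before EXP3 selects its arm.

With $m$ arms and $N$ rounds, EXP3 has expected regret at most $\sqrt{2Nm\log m}$ against each fixed arm, even when gains depend on its past choices (Bubeck and Cesa-Bianchi 2012, Theorem 3.1). Here $m=O(\log^2 2T)$ and $N=\lceil T/H\rceil$. The cost of selecting arms is thus $O^*(\sqrt{TH})=O^*(T^{5/6})$.

Consider the arm with $D\le D'<2D$ and with $\tau$ the largest power of two not exceeding
$$\min\{(T/K)^{1/3},(T/B_p)^{1/6}\}.$$
This arm is available because $B_p\ge1$. Its epochs partition the horizon into at most $4T/\tau^4$ intervals. Proposition 3 applies to each of them from any starting state. Summing as in Appendix D gives regret at most $O^*(K^{1/3}T^{2/3}+B_p^{1/6}T^{5/6})$ for this arm, which absorbs the selection cost. ∎

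## F. Proof of Theorem 4

Fix $\pi\in\Pi_K$ and an epoch with kernel variation $v$, in which $\pi$ changes $K_E$ times. By Lemma 4, exploration and $\mathcal G^c$ cost $O^*(\tau^2+\tau^3v)$.

Condition on a completed exploration for which $\mathcal G$ holds, and on all reward tables. The shadowing rules are then deterministic sequences of Markov rules. All sums below run over the remaining steps of the epoch, of which there are at most $\tau^3$.

### F.1. The Potential

The rules give $(z_t,b_t)$ and $(s_t^*,a_t^*)$ the same law under $\mathbb Q_t$. Writing $\bar\alpha_t=\mathbb E_{\mathbb Q_t}\|q_t-\hat p\|$, we get
$$\mathbb E_{\mathbb Q_t}\phi_t=L\big(\mathbb E_{\mathbb Q_t}J_t-\bar\alpha_t\big).$$

Under $\mathbb Q_t$, the laws of $z_{t+1}^-$ and $s_{t+1}^*$ are each within $\bar\alpha_t/2$ in TV of this common law pushed through $\hat p$. Since $|\phi_t|\le3L$, the density of $\mathbb Q_{t+1}$ with respect to $\mathbb Q_t$ is at least $e^{-6\eta L}$. Reweighting therefore moves each law by at most $6\eta L$ in TV. The maximal coupling gives
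$$\mathbb E_{\mathbb Q_{t+1}}J_{t+1}\le\bar\alpha_t+12\eta L.$$
The terms $\bar\alpha_t$ cancel on summation. By Hoeffding's lemma,
$$\log\mathbb E_{\mathbb Q}e^{\eta\sum_t\phi_t}=\sum_t\log\mathbb E_{\mathbb Q_t}e^{\eta\phi_t}\le\eta L+17\eta^2L^2\tau^3. \tag{10}$$

### F.2. Comparison with the True Process

Every kernel or policy is within $2/T$ of one on the grid, and $\log|\Theta|=O^*(1)$. Choose $\psi_t$ by rounding $\pi_t$. Divide the remaining time into stretches of $\tau^2$ steps, and choose $q_t$ by rounding the first kernel of the current stretch. Then
$$\sum_t\|p_t-q_t\|\le\tau^2v+2,\qquad \|q_t-\hat p\|\le\alpha+2/T.$$
The parameter changes at most $\tau+K_E$ times.

Let $\mathbb P$ be the joint law of this deterministic parameter sequence, the DM's real shadowing process, and an independent run of $\pi$ in the true MDP as the rival. We bound $\mathrm{KL}(\mathbb P\|\mathbb Q)$ by the chain rule.

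The initial parameter and rival state cost at most $\log(S|\Theta|)$. As in the fixed-share analysis of Herbster and Warmuth (1998), each parameter change costs at most $\log(T|\Theta|)$. The steps without a change cost $O(1)$ in total.

For a distribution $p$ and a grid distribution $q$,
$$\mathrm{KL}(p\|q)\le\big(1+\log(SAT)\big)\|p-q\|_1.$$
To see this, keep only coordinates with $p_i>q_i$ and write
$$p_i\log\frac{p_i}{q_i}=(p_i-q_i)\log\frac{p_i}{q_i}+q_i\log\frac{p_i}{q_i}.$$
The first logarithm is at most $\log(SAT)$, and the second term is at most $p_i-q_i$.

Apply this bound to the rival's actions, the rival's transitions and the DM's real transitions. All other conditional laws agree under $\mathbb P$ and $\mathbb Q$. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=O^*(\tau+K_E+\tau^2v). \tag{11}$$

### F.3. Finalizing the Proof

The variational inequality $\mathbb E_{\mathbb P}Y\le\log\mathbb E_{\mathbb Q}e^Y+\mathrm{KL}(\mathbb P\|\mathbb Q)$, together with (10) and (11), gives
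$$\mathbb E_{\mathbb P}\sum_t\phi_t\le O^*(\tau^2+\tau K_E+\tau^3v).$$

A run of steps with $s_t\ne z_t$ can begin only when $J_t=1$. By Lemma 5(i), the expected number of such steps is at most $L\,\mathbb E_{\mathbb P}\sum_tJ_t$. The remaining regret in the epoch is therefore at most
$$\mathbb E_{\mathbb P}\sum_t\phi_t+L\sum_t\|q_t-\hat p\|\le O^*(\tau^2+\tau K_E+\tau^3v+\tau^3\alpha).$$

Now average over the reward tables and the exploration. Each $R_t$ is independent of the state-action pairs at time $t$, so it may be replaced by $r_t$. Lemma 4 gives $\mathbb E\alpha=O^*(v+1/\tau)$. Summing over at most $2T/\tau^3$ epochs yields
$$\mathrm{Reg}_K\le O^*\big(T/\tau+\tau K+\tau^3B_p\big).$$
The stated choice of $\tau$ proves the theorem. ∎
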